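\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{krrcondition}{KRR Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Randomized Fourier Features of Optimal Order for Every Shift-Invariant Kernel on a Cube}
\author{Claude}
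\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Monte Carlo (MC) and randomized quasi-Monte Carlo (RQMC) features for kernel approximation can be improved. For every continuous shift-invariant kernel restricted to $[0,1]^d$, we construct an unbiased Fourier feature map, with nonnegative weights and $O(60^dM)$ frequencies, whose maximal mean square error is no larger than that of \emph{any} deterministic or randomized approximation of rank $M$. Nothing is assumed about the spectral measure, and a factor exponential in $d$ is unavoidable. Up to absolute constants in the rank and in the error, the best possible mean square error at rank $M$ is $v_M^2/M$, where $v_M$ is the smallest maximal kriging variance attainable with $M$ sites. For the Laplacian kernel, the optimal root mean square error is therefore of order $M^{-3/2}(\log M)^{2(d-1)}$. In kernel ridge regression with source exponent $r\in[1/2,1]$, ridge parameter $\lambda$ and any input distribution on the cube, $M\operatorname{polylog}M$ data-independent frequencies preserve the risk bound of the exact method, up to a constant depending on $d$, once $v_M^{2r}/M\le\lambda^{2r}$ and the sample size exceeds $1/\lambda$ by a logarithmic factor. For $r=1/2$ and $r=1$, this count is optimal up to logarithms among all data-independent feature maps, for each kernel.
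\end{abstract}

\section{Introduction}

Kernel methods are expensive on large samples, and a standard remedy is to replace the kernel by an inner product of finitely many features. For a shift-invariant kernel, Rahimi and Recht \cite{RR07} obtain such features by sampling frequencies from the spectral measure. The features are cheap to evaluate and can be chosen before any data are seen. With $M$ frequencies their error is of order $M^{-1/2}$.

Better integration rules give better features. Huang, Sun and Huang \cite{HSH24} reached the rate $1/M$, up to logarithms, with quasi-Monte Carlo (QMC) points. Huang and Huang \cite{HH25} obtained it with RQMC points, and showed that scrambled Sobol' features $K_M$ satisfy
\begin{equation}\label{eq:HH}
\sup_{x,x'}\E|K_M(x,x')-K(x,x')|^2=O\bigl(M^{-2}\log^dM\bigr).
\end{equation}
For Fourier features, these results require a product spectral measure with exponential tails, which excludes the Laplacian and Mat\'ern kernels. They also leave open where the improvements end. What is the least error that $M$ features can achieve for a given kernel? Can a choice of frequencies achieve it, or does one need features adapted to the domain, such as eigenfunctions or Nystr\"om features?

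We answer both questions for the error criterion in \eqref{eq:HH} and for every continuous shift-invariant kernel on a cube. The least error is governed by one classical quantity, the minimax kriging variance $v_M$ (Theorem~\ref{thm:bench}). Our main result, Theorem~\ref{thm:main}, shows that Fourier features attain it: \emph{an unbiased rule with nonnegative weights and $2200\cdot60^dM$ frequencies is at least as accurate as every randomized approximation of rank $M$.} The comparison holds for each kernel and each $M$, with no logarithmic loss and no dependence on the bandwidth. The same method shows that Fourier features match the truncated Mercer expansion in $L^2$, up to constants depending on $d$. It also lowers the number of features required in kernel ridge regression (KRR).

Our rules have unequal weights and depend on the kernel; they are not scrambled nets. The results concern the number of features. We do not analyze the cost of computing the rules, and the constants are not tuned for practice.

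\subsection{Background on Kriging and Quadrature}

Let $K$ be a continuous positive semidefinite kernel on a compact set $\cX$, with reproducing kernel Hilbert space $\cH$. Define
\begin{equation}\label{eq:v}
v_M=\inf_{x_1,\dots,x_M\in\cX}\ \sup_{x\in\cX}\ \min_{c\in\R^M}\Bigl\|K(x,\cdot)-\sum_{j=1}^Mc_jK(x_j,\cdot)\Bigr\|_{\cH}^2 .
\end{equation}
The inner minimum is the variance at $x$ of a Gaussian process with covariance $K$, conditioned on its values at $x_1,\dots,x_M$. It is called the kriging variance, or the squared power function \cite{Wen05}. The sequence $v_M$ is nonincreasing.

\paragraph{From interpolation to quadrature.}
For a shift-invariant kernel, \eqref{eq:v} says that the functions $\omega\mapsto e^{i\omega^\top x}$ lie within $\sqrt{v_M}$ of an $M$-dimensional space, in $L^2$ of the spectral measure. Integrating this space exactly leaves a residual of size $\sqrt{v_M}$, whereas the optimal error calls for a residual of size $v_M$. Integrating all pairwise products costs order $M^2$ nodes and still leaves cross terms of size $\sqrt{v_M}$. Our key step is a squaring lemma (Lemma~\ref{lem:square}). It replaces any finite-dimensional subspace of $L^2([0,1]^d)$ by one of \emph{proportional} dimension whose distance to \emph{every} exponential is at most a constant times the square of the original distance. An average over translations and a randomized rounding then produce the features.

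\subsection{Literature Review}

QMC features were proposed in \cite{ASYM16}, and the uniform error of MC features was determined in \cite{SS15}. Gaussian quadrature features \cite{DDR17,MK18} converge very fast for kernels with light spectral tails. Cloninger, Le Gia and Mhaskar \cite{CLM26} analyze rules that are exact on products from an approximating space, and positive rules obtained by thinning a large sample appear in \cite{HOL22}. For KRR, the main bounds on the number of MC or leverage-weighted features are in \cite{AKM17,Bach17,RR17}; see \cite{DLM24} for sharp results on independently sampled features. To our knowledge, no earlier result compares Fourier features with all randomized approximations of proportional rank for an arbitrary spectral measure.

The closest structural result is due to Kapralov, Lawrence, Makarov, Musco and Sheth \cite{KLM23}. They show that a positive semidefinite Toeplitz matrix, the discrete one-dimensional analogue of our setting, has a Toeplitz approximation with nearly optimal Frobenius error. Their bound has an additive error $\delta$, and their rank loses logarithms of $1/\delta$ and of the matrix size. Our Theorem~\ref{thm:mercer} uses their idea of separating heavy and light frequency cells.

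Several other ingredients are borrowed. Treating a low-dimensional part exactly and sampling the remainder is classical in randomized approximation \cite{Mat91}. Determinant-maximizing designs, which underlie our lower bounds, were recently used by Neumayer and Ullrich \cite{NU26} to compare sampling and Gelfand widths. Our rounding step is balanced sampling \cite{DT04} with the covariance control of Bansal and Garg \cite{BG17,Ban19}. We also use the maximal volume argument of Goreinov and Tyrtyshnikov \cite{GT01}. We prove the versions that we need.

\subsection{Organization}

Section~\ref{sec:approx} states the average and deterministic error bounds. Section~\ref{sec:krr} treats KRR, and Section~\ref{sec:examples} evaluates the bounds for standard kernels. The proofs are in the appendices.

\section{Approximate Kernel Functions with Weighted Fourier Features}\label{sec:approx}

Throughout, $\cX=[0,1]^d$. Any box reduces to this case by rescaling the kernel. We write $C_d$ for constants that depend only on $d$. For a finite nonnegative measure $\pi$ on $\R^d$, put
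\[
K_\pi(x,x')=\int\cos\bigl(\omega^\top(x-x')\bigr)\dd\pi(\omega).
\]

\begin{condition}\label{cond}
$K=K_\mu$ for a symmetric probability measure $\mu$ on $\R^d$.
\end{condition}

By Bochner's theorem, this covers every real continuous shift-invariant positive semidefinite kernel on $\R^d$, normalized so that $K(x,x)=1$.

\begin{definition}[Weighted Fourier features]
A \emph{rule with $N$ frequencies} is a possibly random measure $\nu=\sum_{j=1}^Na_j\delta_{\omega_j}$ with all $a_j\ge0$. It is \emph{unbiased} if $\E\nu=\mu$. Its feature map is
\[
\phi(x)=\bigl(\sqrt{a_j}\cos(\omega_j^\top x),\ \sqrt{a_j}\sin(\omega_j^\top x)\bigr)_{j\le N}\in\R^{2N},
\]
so that $K_\nu(x,x')=\phi(x)^\top\phi(x')$.
\end{definition}

\subsection{Average Error Bound}

Our benchmark is
\[
\cE_M(K)=\inf_{\widetilde K}\ \sup_{x,x'\in\cX}\E\bigl|\widetilde K(x,x')-K(x,x')\bigr|^2,
\]
where $\widetilde K(x,x')=\sum_{j=1}^Mf_j(x)g_j(x')$ and the $f_j,g_j$ are arbitrary random complex-valued functions. Competitors may be biased, asymmetric or indefinite, and may depend on $K$ in any way. They include MC, QMC and RQMC features, Nystr\"om approximations and truncated eigenfunction expansions. The first theorem evaluates the benchmark (see Appendix~\ref{pf:bench} for a proof).

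\begin{theorem}\label{thm:bench}
For every continuous positive semidefinite kernel $K$ on $\cX$ and every $M\ge1$,
\[
\cE_M(K)\ge\frac{v_{2M}^2}{16M}\qquad\text{and}\qquad\cE_{2M}(K)\le\frac{2v_M^2}{M}.
\]
\end{theorem}

The upper bound uses sample paths of a conditioned Gaussian process as features. Our main theorem, proved in Appendix~\ref{pf:main}, shows that sines and cosines suffice.

\begin{theorem}\label{thm:main}
Suppose that $K$ satisfies Condition~\ref{cond}. For all $M\ge1$ and $N\ge68\cdot60^dM$, there is an unbiased rule $\nu$ with $N$ frequencies such that
\begin{equation}\label{eq:main}
\sup_{x,x'\in\cX}\E\bigl|K_\nu(x,x')-K(x,x')\bigr|^2\le\frac{\min\{272\cdot30^d\,v_M^2,\ 9\}}{N}.
\end{equation}
Moreover, for every $M\ge1$ there is an unbiased rule with $2200\cdot60^dM$ frequencies such that
\begin{equation}\label{eq:compare}
\sup_{x,x'\in\cX}\E\bigl|K_\nu(x,x')-K(x,x')\bigr|^2\le\cE_M(K).
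\end{equation}
\end{theorem}

\begin{remark}
The spectral measure needs no density, no moments and no product structure. Since $v_M\to0$ by continuity, the error in \eqref{eq:main} can always be made $o(1/N)$, uniformly in $x,x'$. Integrating \eqref{eq:main} gives the same bound for the expected squared Hilbert--Schmidt error of the integral operator, under any input distribution on $\cX$.
\end{remark}

The exponential factor in the number of frequencies cannot be removed, even if the error may grow by a constant factor (see Appendix~\ref{pf:exp}).

\begin{proposition}\label{prop:exp}
Fix $d$ and constants $A,A'$. Suppose that for every $K$ satisfying Condition~\ref{cond} and every $M$, some rule with at most $AM$ frequencies has maximal mean square error at most $A'\cE_M(K)$. Then $A\ge2^{d-1}/(d+1)$.
\end{proposition}

\subsection{Deterministic Error Bound}

In $L^2(\cX\times\cX)$ with Lebesgue measure, the best approximation of rank $M$ is the truncated Mercer expansion. Fourier features match it as well (see Appendix~\ref{pf:mercer}).

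\begin{theorem}\label{thm:mercer}
Suppose that $K$ satisfies Condition~\ref{cond}, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator on $L^2(\cX)$. For every $M\ge1$ there is a deterministic rule $\nu$ with at most $C_dM$ frequencies such that
\[
\|K_\nu-K\|_{L^2(\cX\times\cX)}^2\le C_d\sum_{j>M}\lambda_j^2 .
\]
\end{theorem}

For the uniform norm and for KRR we allow a polylogarithmic factor in the number of frequencies. The spectrum then splits into a part that is integrated almost exactly and a part of mass $O(v_M)$ (see Appendix~\ref{pf:split}).

\begin{theorem}\label{thm:split}
Suppose that $K$ satisfies Condition~\ref{cond}, and let $M\ge1$.

(i) There are a Borel set $H\subset\R^d$ and a deterministic rule $\nu_H$, with total mass $\mu(H)$ and at most $C_dM\log^{4d+2}(2M)$ frequencies, such that
\[
\mu(H^c)\le24\cdot15^d\,v_M,\qquad\sup_{x,x'\in\cX}\bigl|K_{\nu_H}(x,x')-K_{\mu|_H}(x,x')\bigr|\le\frac{v_M}{M}.
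\]

(ii) If $v_M>0$ and $\int|\omega|^a\dd\mu<\infty$ for some $a>0$, there is a deterministic rule $\nu$ with at most $C_dM\log^{4d+2}(2M)$ frequencies such that
\[
\sup_{x,x'\in\cX}|K_\nu(x,x')-K(x,x')|\le Cv_M\sqrt{\frac{\log(2M/v_M)}{M}} .
\]
Here $C$ depends only on $d$, $a$ and $\int|\omega|^a\dd\mu$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:bench}, every kernel of rank $M$ has uniform error at least $v_{2M}/(4\sqrt M)$. If $v_M=0$, then $\mu$ is itself a rule with $M$ frequencies (Lemma~\ref{lem:finite}).
\end{remark}

\section{Application in Kernel Ridge Regression}\label{sec:krr}

\subsection{Background on Kernel Ridge Regression}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\cX\times\R$. Write $P$ for the law of $X$, $f_*(x)=\E[Y\mid X=x]$, and $L$ for the integral operator of $K$ on $L^2(P)$. The effective dimension is $\cN(\lambda)=\tr L(L+\lambda)^{-1}\le1/\lambda$. We place no restriction on $P$.

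\begin{krrcondition}\label{kc1}
$\Var(Y\mid X)\le\sigma^2$ almost surely.
\end{krrcondition}

\begin{krrcondition}\label{kc2}
$f_*=L^rg$ for some $r\in[1/2,1]$ and $\|g\|_{L^2(P)}\le R$.
\end{krrcondition}

The standard risk bound for exact KRR is of order $R^2\lambda^{2r}+\sigma^2\cN(\lambda)/n$ \cite{CD07}. With $\lambda=n^{-1/(2r+1)}$ it gives the rate $n^{-2r/(2r+1)}$. Up to logarithms, this rate is retained by $n^{2r/(2r+1)}$ MC features \cite{RR17}. It is retained by $n^{1/(2r+1)}$ QMC or RQMC features, provided that their uniform error is $O(M^{-1}\log^aM)$ \cite{HSH24,HH25}.

\subsection{Theoretical Results for Weighted Fourier Features}

Take $H$ and $\nu_H$ from Theorem~\ref{thm:split}(i), and put $\tau=\mu(H^c)$. Independently of the data, draw $\omega_1,\dots,\omega_M$ independently from $\mu(\cdot\mid H^c)$, and set
\begin{equation}\label{eq:rule}
\nu=\nu_H+\frac\tau M\sum_{j=1}^M\delta_{\omega_j}.
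\end{equation}
The sum is omitted if $\tau=0$. This rule depends only on $K$ and $M$, and it has $N\le C_dM\log^{4d+2}(2M)$ frequencies. With its feature map $\phi$, let $\hat f=\hat\theta^\top\phi$, where $\hat\theta$ minimizes $n^{-1}\sum_i(Y_i-\theta^\top\phi(X_i))^2+\lambda|\theta|^2$. The next two theorems are proved in Appendices~\ref{pf:krr} and~\ref{pf:krrlow}.

\begin{theorem}\label{thm:krr}
Assume Condition~\ref{cond} and KRR Conditions~\ref{kc1} and~\ref{kc2}. Let $\lambda\in(0,1]$ satisfy $n\lambda\ge16\log(2Nn^2)$ and
\begin{equation}\label{eq:count}
v_M^{2r}/M\le\lambda^{2r}.
\end{equation}
Then, with expectation over the data and the rule,
\[
\E\|\hat f-f_*\|_{L^2(P)}^2\le C_d\Bigl(R^2\lambda^{2r}+\frac{\sigma^2\cN(\lambda)}n+\frac{R^2+\sigma^2}n\Bigr).
\]
\end{theorem}

At the endpoints of the range of $r$, condition \eqref{eq:count} is necessary for risk $O(\lambda^{2r})$, up to constants, whatever data-independent features and estimator are used.

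\begin{theorem}\label{thm:krrlow}
Assume Condition~\ref{cond}, and let $r\in\{1/2,1\}$. Let $\mathcal F$ be any random linear space of functions on $\cX$ of dimension at most $M$. There are a distribution $P$ and a target $f_*=L^rg$ with $\|g\|_{L^2(P)}\le1$, both nonrandom, such that
\[
\E\inf_{f\in\mathcal F}\|f-f_*\|_{L^2(P)}^2\ge\frac{v_{2M}^{2r}}{64M}.
\]
\end{theorem}

\begin{remark}
The trivial bound $v_M\le1$ turns \eqref{eq:count} into the MC count. Suppose instead that $K$ satisfies Condition~\ref{cond} and the uniform error hypothesis of \cite{HSH24,HH25}. Theorem~\ref{thm:bench} then forces $v_M=O(M^{-1/2}\log^aM)$. Hence, up to logarithms,
\[
n^{\frac{2r}{r+1}\cdot\frac1{2r+1}}
\]
frequencies give the rate $n^{-2r/(2r+1)}$. This is fewer than $n^{1/(2r+1)}$ for every $r<1$. At $r=1/2$, where the RQMC and MC counts are both $n^{1/2}$, it equals $n^{1/3}$. Our risk bound is in expectation, whereas those of \cite{RR17,HSH24,HH25} hold with high probability under a Bernstein condition on $Y$.
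\end{remark}

\section{Examples}\label{sec:examples}

In this section, constants may depend on the kernel. The orders of $v_M$ are standard and are derived in Lemma~\ref{lem:orders}. The error rates then follow from Theorems~\ref{thm:bench} and~\ref{thm:main}.

\paragraph{Laplacian Kernel.}
For $K(x,x')=\exp(-\|x-x'\|_1)$ we have $v_M\asymp M^{-1}(\log M)^{2(d-1)}$. The optimal root mean square error is therefore of exact order
\[
M^{-3/2}(\log M)^{2(d-1)},
\]
and unbiased Fourier features attain it. In KRR, $n^{2r/(2r+1)^2}\le n^{1/4}$ frequencies, up to logarithms, give the rate $n^{-2r/(2r+1)}$.

\paragraph{Mat\'ern Kernels.}
If $\mu$ has density comparable to $(1+|\omega|^2)^{-\alpha-d/2}$ with $\alpha>0$, then $v_M\asymp M^{-2\alpha/d}$. The optimal root mean square error is of exact order $M^{-1/2-2\alpha/d}$, again attained by Fourier features.

Projecting onto $k$ kernel sections gives $\cN(\lambda)\le k+v_k/\lambda$. Hence $\cN(\lambda)=O(\lambda^{-\gamma})$ for every $P$, with $\gamma=d/(2\alpha+d)$. Taking $\lambda=n^{-1/(2r+\gamma)}$ in Theorem~\ref{thm:krr} yields the rate $n^{-2r/(2r+\gamma)}$ with $\lambda^{-2rd/(d+4r\alpha)}$ frequencies, up to logarithms. The count in \cite{RR17} for leverage score sampling, which requires knowledge of $P$, is $\lambda^{-(\gamma+2r-1)}$. The two exponents agree at $r=1/2$, and ours is strictly smaller for $r>1/2$. For $d=1$, $\alpha=1/2$ and $r=1$, the counts are $n^{4/15}$ and $n^{3/5}$.

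\paragraph{Gaussian and Cauchy Kernels.}
If $\mu$ has an exponential moment, as it does for the shift-invariant kernels covered by \eqref{eq:HH}, then $v_M\le Ce^{-cM^{1/d}}$. The error obeys a bound of the same form, and polylogarithmically many frequencies satisfy \eqref{eq:count}. For the Gaussian kernel, approximation rates of this type were known \cite{DDR17,MK18}.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Results in Sections~\ref{sec:approx} and~\ref{sec:krr}}

In this appendix, $\lesssim$ hides constants depending only on $d$. We write $e_\omega(x)=\chi_x(\omega)=e^{i\omega^\top x}$ and $Q=[0,1/2]^d$. For a finite-dimensional subspace $V$ of the complex space $L^2(\cX)$, put
\[
\rho_V(\omega)=\dist_{L^2(\cX)}(e_\omega,V)\in[0,1].
\]
This function is continuous. We also set $B=4\cdot15^d$.

\subsection{Proof of Theorem~\ref{thm:bench}}\label{pf:bench}

\begin{lemma}\label{lem:fekete}
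If $v=v_{2M}>0$, there are $2M$ points of $\cX$ with positive definite Gram matrix $G$ whose $M$ smallest eigenvalues $\kappa_1,\dots,\kappa_M$ satisfy $\sum_j\kappa_j^p\ge M(v/2)^p$ for $p=1,2$.
\end{lemma}

\begin{proof}
Adding a point multiplies a nonzero Gram determinant by the kriging variance at that point. Since $v>0$, some $2M$ points have positive determinant. By compactness, choose $x_1,\dots,x_{2M}$ maximizing it. The kriging variance at $x_i$ given the other points is $1/(G^{-1})_{ii}$. By maximality, it equals the supremum over $\cX$ of the kriging variance given those points, so it is at least $v_{2M-1}\ge v$. Hence $\sum_{j\le M}\kappa_j^{-1}\le\tr G^{-1}\le2M/v$. The power mean inequality finishes the proof.
\end{proof}

For the lower bound we may assume $v_{2M}>0$. Restrict any $\widetilde K$ of rank $M$ to the points of Lemma~\ref{lem:fekete}. By the Eckart--Young theorem, its squared Frobenius error is at least $Mv_{2M}^2/4$. Taking expectations and dividing by the $4M^2$ entries gives the claim.

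For the upper bound, choose $M$ sites with maximal kriging variance at most $v_M+\varepsilon$. Write $K=K_0+K_1$, where $K_1$ is the conditional covariance given these sites and $K_0$ has rank at most $M$. Let $Z_1,\dots,Z_M$ be independent centered Gaussian processes with covariance $K_1$. The kernel $K_0(x,x')+M^{-1}\sum_jZ_j(x)Z_j(x')$ is unbiased and has rank at most $2M$. Its variance is
\[
\frac{K_1(x,x)K_1(x',x')+K_1(x,x')^2}{M}\le\frac{2(v_M+\varepsilon)^2}M .
\]
Let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{lemma}[Squaring]\label{lem:square}
For every finite-dimensional $V\subset L^2(\cX)$ there is a subspace $V'\subset L^2(\cX)$ such that
\[
\dim V'\le B\dim V,\qquad\rho_{V'}(\omega)\le\sqrt B\,\rho_V(\omega)^2\quad\text{for all }\omega\in\R^d .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a weight.} Let $p(x)=\prod_{l=1}^d6x_l(1-x_l)$, and let $w$ be the density on $[-1,1]^d$ of the difference of two independent points with density $p$. Direct integration gives
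\[
w(z)=\prod_{l=1}^d\tfrac65(1-|z_l|)^3(1+3|z_l|+z_l^2).
\]
We claim that, for $x'$ in the interior of $\cX$,
\begin{equation}\label{eq:schur}
\int_\cX\frac{p(x)p(x')}{w(x-x')}\dd x\le15^d .
\end{equation}
The integral factorizes, so take $d=1$. For $x>x'$ put $u=1-x$. Then $p(x)\le6u$ and $w(x-x')\ge\frac65(u+x')^3$, so this range contributes at most
\[
30(1-x')\int_0^\infty\frac{ux'}{(u+x')^3}\dd u=15(1-x').
\]
By reflection, the range $x<x'$ contributes at most $15x'$. This proves \eqref{eq:schur}.

\emph{Step 2: a trace bound.} The map $Jh(x,x')=h(x-x')$ is an isometry from $L^2(w)$ into $L^2(p)\otimes L^2(p)$. Let $\Pi$ and $\overline\Pi$ be the orthogonal projections in $L^2(p)$ onto $V$ and onto its complex conjugate. Put
\[
T=(I-\Pi)\otimes(I-\overline\Pi),\qquad A=J^*(I-T)J .
\]
Then $0\preceq A\preceq I$ and $I-T\preceq\Pi\otimes I+I\otimes\overline\Pi$. Let $b_1,\dots,b_m$ be an $L^2(p)$-orthonormal basis of $V$. We have $(\Pi\otimes I)Jh=\sum_jb_j\otimes S_jh$, where
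\[
S_jh(x')=\int_\cX h(x-x')\overline{b_j(x)}p(x)\dd x .
\]
As an operator from $L^2(w)$ to $L^2(p)$, $S_j$ has integral kernel $\overline{b_j(x'+z)}p(x'+z)/w(z)$, taken to be zero when $x'+z\notin\cX$. By \eqref{eq:schur},
\[
\|S_j\|_{\rm HS}^2=\int_\cX|b_j(x)|^2p(x)\int_\cX\frac{p(x)p(x')}{w(x-x')}\dd x'\dd x\le15^d .
\]
Thus $\tr J^*(\Pi\otimes I)J\le15^dm$. The same holds for $I\otimes\overline\Pi$, so $\tr A\le2\cdot15^dm$.

\emph{Step 3: the new space.} Let $U\subset L^2(w)$ be spanned by the eigenvectors of $A$ with eigenvalue above $1/2$. Then $\dim U\le Bm$, and the projection onto $U^\perp$ is at most $2(I-A)=2J^*TJ$. Since $Je_\omega=e_\omega\otimes\overline{e_\omega}$,
\[
\dist_{L^2(w)}^2(e_\omega,U)\le2\|TJe_\omega\|^2=2\dist_{L^2(p)}^4(e_\omega,V)\le2(3/2)^{2d}\rho_V(\omega)^4 .
\]
Restrict $U$ to $[-1/2,1/2]^d$, where $w\ge(3/20)^d$, and translate the result to $\cX$ to obtain $V'$. Translation multiplies $e_\omega$ by a scalar of modulus one. Therefore
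\[
\rho_{V'}^2\le2(20/3)^d(9/4)^d\rho_V^4=2\cdot15^d\rho_V^4\le B\rho_V^4 .\qedhere
\]
\end{proof}

Starting from $V_0$ and iterating, we obtain spaces $V_j$ with
\begin{equation}\label{eq:iterate}
\dim V_j\le B^j\dim V_0,\qquad\sqrt B\rho_{V_j}\le\bigl(\sqrt B\rho_{V_0}\bigr)^{2^j}.
\end{equation}
The next lemma turns a bound on average over $\cX$ into a bound at every lag.

\begin{lemma}\label{lem:translate}
Let $\pi$ be a finite measure on $\R^d$, and let $\dim V\le m$. There is a complex subspace $W\subset L^2(\pi)$ of dimension at most $2\cdot4^dm$ such that
\[
\dist_{L^2(\pi)}^2(\chi_z,W)\le2^{d+1}\int\rho_V^2\dd\pi\qquad\text{for all }z\in[-1,1]^d .
\]
\end{lemma}

\begin{proof}
Write the projection of $e_\omega$ onto $V$ as $\sum_jc_j(\omega)b_j$, with the $b_j$ orthonormal, and let $U\subset L^2(\pi)$ be the span of the $c_j$. By Fubini's theorem, $\int_\cX\dist^2(\chi_x,U)\dd x\le\int\rho_V^2\dd\pi$. Let $\Pi_u$ be the projection onto $\chi_{-u}U$, and put $A=2^d\int_Q\Pi_u\dd u$. Then $0\preceq A\preceq I$ and $\tr A\le m$. For $z\in Q$,
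\[
\langle\chi_z,(I-A)\chi_z\rangle=2^d\int_Q\dist^2(\chi_{z+u},U)\dd u\le2^d\int\rho_V^2\dd\pi .
\]
The eigenvectors of $A$ with eigenvalue above $1/2$ span a space $W_0$ of dimension at most $2m$, and $W_0$ satisfies the required bound for $z\in Q$. Cover $[-1,1]^d$ by $4^d$ translates $a+Q$, and let $W$ be the sum of the spaces $\chi_aW_0$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $\pi$ be a nonnegative measure of mass at most one. Suppose that $\dim V\le m$ and $\int\rho_V\dd\pi\le s$, where $m\ge1$ and $s>0$. For every $N\ge17\cdot4^dm$ there is a rule $\nu$ with $N$ frequencies such that $\E\nu=\pi$ and
\[
\sup_{x,x'\in\cX}\E|K_\nu(x,x')-K_\pi(x,x')|^2\le\min\{17\cdot2^ds^2,\ 9\}/N .
\]
\end{lemma}

\begin{proof}
Assume $\pi\ne0$, and put $q=(s+\rho_V)/\int(s+\rho_V)\dd\pi$. Then $q\ge(s+\rho_V)/(2s)\ge1/2$, and hence $\int\rho_V^2q^{-1}\dd\pi\le2s^2$. Apply Lemma~\ref{lem:translate} to the measure $q^{-1}\pi$, and take the real and imaginary parts of a basis. We obtain a real space $W$ of Borel functions, of dimension at most $4^{d+1}m$, such that $f_z(\omega)=\cos(\omega^\top z)$ satisfies
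\begin{equation}\label{eq:resid}
\inf_{h\in W}\int\frac{(f_z-h)^2}q\dd\pi\le\min\{2^{d+2}s^2,\ 2\},\qquad z\in[-1,1]^d .
\end{equation}
The bound $2$ comes from $h=0$.

Draw $\omega_1,\dots,\omega_S$ independently from $q\pi$, where $S\ge N$. Conditionally on them, apply Lemma~\ref{lem:round} to the vector with entries $y_i=N/(2S)$. We impose the $D\le4^{d+1}m+1$ linear constraints
\[
\sum_i(\xi_i-y_i)=0,\qquad\sum_i(\xi_i-y_i)\frac{h(\omega_i)}{q(\omega_i)}=0\quad(h\in W)
\]
on its output $\xi$, and set
\[
\nu=\frac2N\sum_{i=1}^S\frac{\xi_i}{q(\omega_i)}\delta_{\omega_i}.
\]
At most $N/2$ of the $\xi_i$ equal one, and at most $2D\le N/2$ lie in $(0,1)$. So $\nu$ has at most $N$ atoms. Its conditional mean is $S^{-1}\sum_i\delta_{\omega_i}/q(\omega_i)$, which has mean $\pi$.

The conditional mean of $\int f_z\dd\nu$ has variance at most $2/S$. By the constraints, its conditional variance equals that of $\int(f_z-h)\dd\nu$ for any $h\in W$. By Lemma~\ref{lem:round}, this is at most
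\[
\frac4{NS}\sum_{i=1}^S\frac{(f_z-h)^2(\omega_i)}{q(\omega_i)^2}.
\]
Taking expectations and using \eqref{eq:resid}, the total variance is at most $\min\{16\cdot2^ds^2,8\}/N+2/S$. It remains to choose $S$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v_M=0$, take $\nu=\mu$, using Lemma~\ref{lem:finite}. Otherwise choose sites $x_1,\dots,x_M$ with maximal kriging variance at most $2v_M$. Let $c_j(x)$ be the kriging coefficients given by the pseudoinverse of the Gram matrix; they are continuous in $x$. For real coefficients, the norm in \eqref{eq:v} equals $\|\chi_x-\sum_jc_j\chi_{x_j}\|_{L^2(\mu)}$. Hence $V_0=\operatorname{span}\{c_1,\dots,c_M\}$ satisfies
\begin{equation}\label{eq:V0}
\int\rho_{V_0}^2\dd\mu\le\int_\cX\int\Bigl|e_\omega(x)-\sum_jc_j(x)e_\omega(x_j)\Bigr|^2\dd\mu(\omega)\dd x\le2v_M .
\end{equation}
Lemma~\ref{lem:square} gives $V_1$ with $\dim V_1\le BM$ and $\int\rho_{V_1}\dd\mu\le2\sqrt Bv_M$. Lemma~\ref{lem:quad}, with $m=BM$ and $s=2\sqrt Bv_M$, yields \eqref{eq:main}.

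Now apply \eqref{eq:main} with $2M$ in place of $M$ and $N=2200\cdot60^dM$. The error is at most $272v_{2M}^2/(2200\cdot2^dM)\le v_{2M}^2/(16M)$. Theorem~\ref{thm:bench} gives \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}\label{pf:exp}

We reduce to the classical parameter count for cubature. Suppose $A<2^{d-1}/(d+1)$. Let $M=\binom{k+d}d$ and $N=\lfloor AM\rfloor$, and let $\mathcal I$ be the set of multi-indices $\beta$ with $|\beta|$ even and at most $2k$. As $k\to\infty$, $|\mathcal I|/M\to2^{d-1}$. Fix $k\ge1$ with $(d+1)N<|\mathcal I|$.

Let $\Sigma$ be the closure of the set of vectors $(\sum_{j\le N}a_js_j^\beta)_{\beta\in\mathcal I}$ with $a_j\in\R$ and $s_j\in\R^d$. This set is a polynomial image of $\R^{(d+1)N}$, so it lies in a proper algebraic subset. Thus $\Sigma$ is a cone with empty interior. The moment vectors of finitely supported nonnegative measures form a convex cone that spans $\R^{\mathcal I}$, and so has nonempty interior. Hence some finitely supported probability measure $\mu_0$ has its moment vector outside $\Sigma$. Symmetrizing $\mu_0$ leaves these even moments unchanged, so take it symmetric.

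Put $K^\varepsilon(x,x')=\langle\chi_{\varepsilon x},\chi_{\varepsilon x'}\rangle_{L^2(\mu_0)}$. Project both factors onto the polynomials in $\omega$ of degree at most $k$. The resulting kernel has rank at most $M$. Its error is the inner product of two residuals, each of norm $O(\varepsilon^{k+1})$. Therefore $\cE_M(K^\varepsilon)=O(\varepsilon^{4k+4})$ as $\varepsilon\to0$. By hypothesis, some realization $\sum_{j\le N}a_j\delta_{\omega_j}$ has error $O(\varepsilon^{2k+2})$ at all of the finitely many lags in $(2k)^{-1}\mathbb Z^d\cap[-1,1]^d$.

Let $u_l$ be the $l$th coordinate vector, and define
\[
\Delta_lh(z)=\frac k\varepsilon\Bigl(h\bigl(z+\tfrac{u_l}{2k}\bigr)-h\bigl(z-\tfrac{u_l}{2k}\bigr)\Bigr),\qquad s(\omega)_l=\frac{2k}\varepsilon\sin\frac{\omega_l}{2k}.
\]
For $\beta\in\mathcal I$, the value of $\Delta^\beta\cos(\omega^\top z)$ at $z=0$ is $(-1)^{|\beta|/2}s(\omega)^\beta$. This difference uses only the lags above, and it amplifies errors by $O(\varepsilon^{-2k})$. Consequently
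\[
\sum_ja_js(\omega_j)^\beta=\int s(\varepsilon\omega)^\beta\dd\mu_0+O(\varepsilon^2)\longrightarrow\int\omega^\beta\dd\mu_0 .
\]
This puts the moment vector of $\mu_0$ in $\Sigma$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:mercer}}\label{pf:mercer}

Put $t^2=\sum_{j>M}\lambda_j^2$. By Mercer's theorem and Lemma~\ref{lem:finite}, we may assume $t>0$. Let $\Pi$ project onto the span $V_0$ of the first $M$ eigenfunctions, and put $r_\omega=(I-\Pi)e_\omega$. The integral operator is $\int e_\omega e_\omega^*\dd\mu$. Its compression to $V_0^\perp$ is $\int r_\omega r_\omega^*\dd\mu$, so
\begin{equation}\label{eq:HS}
t^2=\iint|\langle r_\omega,r_{\omega'}\rangle|^2\dd\mu(\omega)\dd\mu(\omega').
\end{equation}
For $l\ge0$ let $\Omega_l=\{2^{-l-1}<\rho_{V_0}\le2^{-l}\}$, and let $\mathcal C_l$ be a grid partition of $\R^d$ into cubes of side $2^{-l}/(8d)$. Within one cube, $\|r_\omega-r_{\omega'}\|\le d\|\omega-\omega'\|_\infty\le2^{-l}/8$. If also $\omega\in\Omega_l$, then $|\langle r_\omega,r_{\omega'}\rangle|\ge\frac34\|r_\omega\|^2\ge\frac3{16}4^{-l}$. By \eqref{eq:HS},
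\begin{equation}\label{eq:cells}
\sum_{C\in\mathcal C_l}\mu(C\cap\Omega_l)^2\le30\cdot16^lt^2 .
\end{equation}

We discard $\pi=\mu|_{\Omega_0}$. The cost is
\begin{align*}
\|K_\pi\|_{L^2(\cX\times\cX)}^2&\lesssim\int_{\R^d}e^{-|z|^2/2}\Bigl|\int\chi_z\dd\pi\Bigr|^2\dd z
\lesssim\iint e^{-|\omega-\omega'|^2/2}\dd\pi(\omega)\dd\pi(\omega')\\
&\lesssim\sum_{C\in\mathcal C_0}\pi(C)^2\lesssim t^2 .
\end{align*}
The third inequality uses $2\pi(C)\pi(C')\le\pi(C)^2+\pi(C')^2$ and the summability of the Gaussian over the grid.

Let $l\ge1$. On a cube of $\mathcal C_l$ that meets $\Omega_l$ we have $\|r_\omega\|\le9/16$, and hence $\|\Pi e_\omega\|^2\ge1/2$. Plancherel's theorem gives $\int\|\Pi e_\omega\|^2\dd\omega=(2\pi)^dM$, so the number of such cubes is $\lesssim2^{ld}M$. By \eqref{eq:cells} and Cauchy--Schwarz, $\mu(\Omega_l)\lesssim2^{l(2+d/2)}\sqrt M\,t$. Take the least $j$ with $2^j\ge d+3$. By \eqref{eq:iterate}, $\dim V_j\le B^jM\lesssim M$ and
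\[
\int_{\Omega_0^c}\rho_{V_j}\dd\mu\lesssim\sum_{l\ge1}2^{-l(d+3)}\mu(\Omega_l)\lesssim\sqrt M\,t .
\]
Apply Lemma~\ref{lem:quad} to $\mu|_{\Omega_0^c}$ with $N=17\cdot4^dB^jM$. The resulting rule has mean square error $\lesssim t^2$ at every pair $x,x'$. Some realization therefore has squared $L^2$ error $\lesssim t^2$. \qed

\subsection{Proof of Theorem~\ref{thm:split}}\label{pf:split}

(i) By Lemma~\ref{lem:finite}, we may assume $v=v_M>0$. Take $V_0$ from \eqref{eq:V0}, and put
\[
\eta=B(\rho_{V_0}^2+v),\qquad H=\{\eta\le1/2\}.
\]
Then $\int\eta\dd\mu\le3Bv$, so $\mu(H^c)\le6Bv=24\cdot15^dv$. If $\mu(H)=0$, take $\nu_H=0$. Otherwise let $j\ge1$, to be chosen below, and put $k=2^{j-1}$ and $m=B^jM$. By \eqref{eq:iterate}, $\dim V_j\le m$ and $\rho_{V_j}\le\eta^k$.

Regard the bounded function $F(z,\omega)=\chi_z(\omega)/\eta(\omega)^k$ as a matrix indexed by $Q\times H$. We claim that each of its $(m+1)\times(m+1)$ submatrices has smallest singular value at most $2^{d/2}(m+1)$. Let the rows be $z_a$ and the columns $\omega_b$. For $u\in Q$, the matrix $(F(z_a+u,\omega_b))_{a,b}$ has the same singular values, because the shift multiplies each column by a scalar of modulus one. Replacing each $e_{\omega_b}$ by its projection onto $V_j$ gives a matrix of rank at most $m$. The squared Frobenius error of this replacement, averaged over $u\in Q$, is at most $2^d(m+1)^2$. This proves the claim.

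Let $l$ be the largest integer at most $m$ for which $F$ has a nonsingular $l\times l$ submatrix. Choose one, $F_0$, whose determinant has at least half the supremal modulus, and let $z_1,\dots,z_l$ be its rows. Border it by a row $z$ and a column $\omega$. The Schur complement has the form
\[
\zeta=F(z,\omega)-\sum_{a\le l}c_a(z)F(z_a,\omega),
\]
with coefficients independent of $\omega$. If $\zeta\ne0$, the bordered matrix is nonsingular, and so $l=m$. Its determinant is $\zeta\det F_0$. By Cramer's rule, the entries of its inverse have modulus at most $2/|\zeta|$. Its smallest singular value is thus at least $|\zeta|/(2(m+1))$. Together with the claim, this shows that
\begin{equation}\label{eq:uniform}
\Bigl|\chi_z(\omega)-\sum_ac_a(z)\chi_{z_a}(\omega)\Bigr|\le\Gamma\,\eta(\omega)^k,\qquad\Gamma=2^{1+d/2}(m+1)^2,
\end{equation}
for all $z\in Q$ and $\omega\in H$. Multiplying by $4^d$ characters, as in Lemma~\ref{lem:translate}, we obtain a complex space $W$ of dimension at most $4^dm$ that approximates every $\chi_z$ with $z\in[-1,1]^d$ as in \eqref{eq:uniform}.

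Lemma~\ref{lem:cited}(a) provides a rule $\nu_H$ supported in $H$, with at most $2\cdot4^dm+3$ frequencies, that agrees with $\mu|_H$ on $W$, on $\eta$ and on constants. Since $\eta^k\le2^{1-k}\eta$ on $H$,
\[
\sup_{x,x'}|K_{\nu_H}-K_{\mu|_H}|\le\Gamma\,2^{1-k}\int_H\eta\dd(\mu+\nu_H)\le12B\,\Gamma\,2^{-k}v .
\]
Here $m=(2k)^{\log_2B}M\le(2k)^{4d+2}M$. The right side is therefore at most $v/M$ for some power of two $k\lesssim\log(2M)$. For this choice, $m\lesssim M\log^{4d+2}(2M)$.

(ii) Put $b=\bigl((1+\int|\omega|^a\dd\mu)M/v\bigr)^{1/a}\ge1$. The frequencies with $|\omega|>b$ have mass at most $v/M$, and we discard those lying in $H^c$. The rest of $H^c$ has mass $\tau'\lesssim v$. Approximate it by $M$ independent samples, each of weight $\tau'/M$. The error is a $2\tau'b$-Lipschitz function of the lag. Take a $1/(bM)$-net of $[-1,1]^d$ with $\lesssim(bM)^d$ points. By Hoeffding's inequality and a union bound, some realization has uniform error $\lesssim\tau'\sqrt{\log(2bM)/M}$. Add this realization to $\nu_H$. \qed

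\subsection{Proof of Theorem~\ref{thm:krr}}\label{pf:krr}

Norms of functions are in $L^2(P)$, and $L_\pi$ denotes the integral operator of $K_\pi$. It is positive semidefinite with trace $\pi(\R^d)$. Put $T=L_{\mu|_{H^c}}$ and $S_\omega=L_{\delta_\omega}$. By \eqref{eq:rule}, $L-L_\nu=\Delta+\Delta'$, where
\[
\Delta=L_{\mu|_H}-L_{\nu_H},\qquad\Delta'=T-\frac\tau M\sum_jS_{\omega_j}.
\]
We have $\E\Delta'=0$ and $\tr\Delta=0$. By Theorem~\ref{thm:split} and \eqref{eq:count}, $\|\Delta\|\le v_M/M\le\lambda$.

\emph{Bias.} Let $f_\lambda=L_\nu(L_\nu+\lambda)^{-1}f_*$ and $u=(L+\lambda)^{-1}f_*$, so that $\|u\|\le R\lambda^{r-1}$. Then
\[
f_*-f_\lambda=\lambda u+\lambda(L_\nu+\lambda)^{-1}(\Delta+\Delta')u .
\]
Suppose $\tau>0$; otherwise $\Delta'=0$. Since $\|T\|\le\tau$ and $T\preceq L$, the L\"owner--Heinz inequality gives $T\preceq\tau^{2r-1}T^{2-2r}\preceq\tau^{2r-1}L^{2-2r}$. Since $S_\omega^2\preceq S_\omega$,
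\[
\E\|\Delta'u\|^2\le\frac\tau M\langle u,Tu\rangle\le\frac{\tau^{2r}}M\|L(L+\lambda)^{-1}g\|^2\lesssim\frac{R^2v_M^{2r}}M .
\]
Therefore
\begin{equation}\label{eq:bias}
\E\|f_*-f_\lambda\|^2\lesssim R^2\lambda^{2r}.
\end{equation}

\emph{Effective dimension.} Let $\Pi$ be the spectral projection of $L$ onto $[\lambda,\infty)$, and let $k$ be its rank. Put $\cN_\nu=\tr L_\nu(L_\nu+\lambda)^{-1}$. Then $\cN_\nu\le k+\lambda^{-1}\tr((I-\Pi)L_\nu)$. Using $\E L_\nu=L-\Delta$, $\tr\Delta=0$ and $\tr(\Pi\Delta)\le k\lambda$, we get
\begin{equation}\label{eq:dim}
\E\cN_\nu\le2k+\lambda^{-1}\tr((I-\Pi)L)\le4\cN(\lambda).
\end{equation}

\emph{Sampling error.} Condition on $\nu$. It has mass one, so $|\phi(x)|=1$. Let $\Sigma=\E\phi(X)\phi(X)^\top$, and let $\hat\Sigma$ be its empirical version. Put $\theta_\lambda=(\Sigma+\lambda)^{-1}\E[\phi(X)Y]$. Then $f_\lambda=\theta_\lambda^\top\phi$ and $\hat\theta-\theta_\lambda=(\hat\Sigma+\lambda)^{-1}\zeta$, where
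\[
\zeta=\frac1n\sum_i\phi(X_i)\bigl(Y_i-f_\lambda(X_i)\bigr)-\lambda\theta_\lambda
\]
has mean zero. On the event $\mathcal A=\{\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/2\}$ we have $\|\hat f-f_\lambda\|\le2|(\Sigma+\lambda)^{-1/2}\zeta|$. The variable $\phi(X)^\top(\Sigma+\lambda)^{-1}\phi(X)$ has mean $\cN_\nu$ and is at most $1/\lambda$. Hence
\begin{equation}\label{eq:sample}
\E\bigl[\|\hat f-f_\lambda\|^2\mathbf 1_{\mathcal A}\bigm|\nu\bigr]\le\frac{4\sigma^2\cN_\nu}n+\frac{4\|f_*-f_\lambda\|^2}{n\lambda}.
\end{equation}
The matrices $(\Sigma+\lambda)^{-1/2}(\phi(X_i)\phi(X_i)^\top+\lambda)(\Sigma+\lambda)^{-1/2}$ have mean $I$ and norm at most $2/\lambda$. By Lemma~\ref{lem:cited}(b), $\mathcal A$ fails with probability at most $2Ne^{-n\lambda/16}\le n^{-2}$.

Comparing the objective at $\hat\theta$ and at $0$ gives $\|\hat f\|^2\le|\hat\theta|^2\le(n\lambda)^{-1}\sum_iY_i^2$. Also $|f_*|\le R$ almost everywhere, because $f_*$ has a representative in $\cH$ of norm at most $R$. Given $\nu$ and the $X_i$, the expectation of $\|\hat f-f_*\|^2$ is thus at most $4(R^2+\sigma^2)/\lambda$. Since $n\lambda\ge1$, the event $\mathcal A^c$ contributes at most $4(R^2+\sigma^2)/n$. Combining this with \eqref{eq:bias}--\eqref{eq:sample} proves the theorem. \qed

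\subsection{Proof of Theorem~\ref{thm:krrlow}}\label{pf:krrlow}

Assume $v=v_{2M}>0$, and take $x_1,\dots,x_{2M}$ and $G$ from Lemma~\ref{lem:fekete}. For $i\le2M$ let
\[
P_i=\frac12\delta_{x_i}+\frac1{4M}\sum_j\delta_{x_j},\qquad f_i=\frac1{\sqrt2}\sum_j(G^{r-1})_{ij}K(x_j,\cdot).
\]
If $r=1/2$, then $\|f_i\|_\cH\le1$, so $f_i=L^{1/2}g$ under $P_i$ with $\|g\|\le1$. If $r=1$, then $f_i=Lg$ for $g=\mathbf 1_{\{x_i\}}/(\sqrt2P_i(\{x_i\}))$, and again $\|g\|\le1$.

The values of $f_i$ at the sites form the $i$th column of $G^r/\sqrt2$. The restriction of $\mathcal F$ to the sites has dimension at most $M$, and each site has $P_i$-mass at least $1/(4M)$. By the Eckart--Young theorem and Lemma~\ref{lem:fekete},
\[
\frac1{2M}\sum_i\inf_{f\in\mathcal F}\|f-f_i\|_{L^2(P_i)}^2\ge\frac1{2M}\cdot\frac1{4M}\cdot\frac M2\Bigl(\frac v2\Bigr)^{2r}\ge\frac{v^{2r}}{64M}.
\]
Take expectations, and choose the index $i$ with the largest term. \qed

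\section{Supplementary Technical Lemmas}

\begin{lemma}[cf.\ \cite{BG17,Ban19}]\label{lem:round}
Let $y\in[0,1]^S$, and let $E\subset\R^S$ be a subspace of codimension at most $D$. There is a random $\xi\in[0,1]^S$ with $\E\xi=y$ and $\xi-y\in E$, having at most $2D$ coordinates in $(0,1)$, such that $\Var(a^\top\xi)\le2\sum_ia_i^2y_i$ for all $a\in\R^S$.
\end{lemma}

\begin{proof}
We run a martingale from $y$. Let $I$ be the current set of coordinates in $(0,1)$, and suppose $|I|>2D$. The vectors of $E$ supported on $I$ form a space $E_I\subset\R^I$ of dimension greater than $|I|/2$.

We claim that some convex combination $U=\sum_jp_ju_ju_j^\top$, with unit vectors $u_j\in E_I$, satisfies $U\preceq2\diag U$. Otherwise, separate the compact convex set of matrices $2\diag U-U$ from the positive semidefinite cone. This gives $G\succeq0$ with $u^\top Gu>2u^\top(\diag G)u$ for all unit $u\in E_I$. By compactness we may perturb $G$ to be positive definite. The matrix $(\diag G)^{-1/2}G(\diag G)^{-1/2}$ then has more than $|I|/2$ eigenvalues above $2$. Its trace is $|I|$, a contradiction.

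Let $s_j,t_j>0$ be the longest steps from the current point along $u_j$ and $-u_j$ that stay in the cube. Choose $j$ with probability proportional to $p_j/(s_jt_j)$. Move by $s_ju_j$ with probability $t_j/(s_j+t_j)$, and by $-t_ju_j$ otherwise. The step has mean zero and covariance proportional to $U$, and it removes a coordinate from $I$. After at most $S$ steps we reach a point $\xi$ with $|I|\le2D$. Summing the covariances of the increments gives $\Cov\xi\preceq2\diag\Cov\xi$. Finally, $\Var\xi_i\le\E\xi_i=y_i$.
\end{proof}

By Carath\'eodory's theorem, the combination above needs at most $S^2+1$ terms. All choices are then given by semialgebraic conditions, so they can be made measurably in the coefficients defining $E$.

\begin{lemma}\label{lem:finite}
Under Condition~\ref{cond}, if $v_M=0$ or $K$ has rank at most $M$ on $\cX$, then $\mu$ is supported on at most $M$ points.
\end{lemma}

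\begin{proof}
In either case, any $M+1$ of the functions $\chi_x$, $x\in\cX$, lie arbitrarily close to an $M$-dimensional subspace of $L^2(\mu)$. They are therefore linearly dependent in $L^2(\mu)$, and by continuity on the support of $\mu$. Suppose the support contained distinct points $\omega_0,\dots,\omega_M$. The functions $e_{\omega_b}$ are linearly independent on $\cX$, so some matrix $(e_{\omega_b}(x_a))_{a,b=0}^M$ would be nonsingular. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cited}
(a) {\rm(Richter--Tchakaloff; see \cite{BT06})} Given a finite nonnegative measure on a Borel set $H$ and $D$ integrable real functions, some nonnegative measure with at most $D+1$ atoms, all in $H$, gives these functions the same integrals.

(b) {\rm(Matrix Chernoff bound \cite{Tro12})} Let $A_1,\dots,A_n$ be independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $b$. Then $n^{-1}\sum_iA_i\succeq I/2$ with probability at least $1-pe^{-n/(8b)}$.
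\end{lemma}

\begin{lemma}\label{lem:orders}
The bounds on $v_M$ stated in Section~\ref{sec:examples} hold.
\end{lemma}

\begin{proof}
Constants here depend on the kernel. If $P$ is a probability measure on $\cX$ whose integral operator has eigenvalues $\lambda_j$, averaging the kriging variance over $P$ gives
\begin{equation}\label{eq:tail}
v_M\ge\sum_{j>M}\lambda_j .
\end{equation}

\emph{Mat\'ern kernels.} On a grid of spacing $h$, use local tensor Lagrange interpolation with a fixed number $\ell>\alpha$ of nodes per coordinate. Its error on $e_\omega$ is at most $C\min\{1,(h|\omega|)^\ell\}$. Squaring and integrating against $\mu$ bounds the kriging variance by $Ch^{2\alpha}$. Conversely, the spectral density is at least $ch^{2\alpha+d}$ on $[-\pi/h,\pi/h]^d$. By Parseval's identity, the Gram matrix of the grid is at least $ch^{2\alpha}I$. Apply \eqref{eq:tail} to the uniform measure on a grid with between $2M$ and $CM$ points.

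\emph{Laplacian kernel.} In one dimension this is the Mat\'ern kernel with $\alpha=1/2$. Let $\Pi_l$ project onto the kernel sections at the dyadic grid of spacing $2^{-l}$, with $\Pi_{-1}=0$. The increments $(\Pi_l-\Pi_{l-1})K(x,\cdot)$ are orthogonal, sum to $K(x,\cdot)$, and have squared norm at most $C2^{-l}$. In dimension $d$, keep the tensor products of increments with $l_1+\dots+l_d\le J$. This uses $O(2^JJ^{d-1})$ sites and leaves squared error $O(2^{-J}J^{d-1})$, which gives the upper bound. Under Lebesgue measure the univariate eigenvalues are of order $j^{-2}$. The number of positive integer $d$-tuples with product at most $t$ is of order $t\log^{d-1}t$. Hence $\lambda_j\asymp j^{-2}\log^{2(d-1)}j$, and \eqref{eq:tail} gives the lower bound.

\emph{Exponential moment.} Suppose $\int e^{b|\omega|}\dd\mu<\infty$ with $b>0$. Divide $\cX$ into a fixed number of cubes of side $h\le b/4$. In each, use tensor Chebyshev interpolation with $\ell$ nodes per coordinate. The error on $e_\omega$ is at most
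\[
C\ell^d\frac{(h|\omega|)^\ell}{\ell!}\le C\ell^d2^{-\ell}e^{b|\omega|/2}.
\]
Square, integrate against $\mu$, and take $\ell\asymp M^{1/d}$.
\end{proof}

\end{document}
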